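\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\rS}{\mathrm{S}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Quality-Unaware Crowdsensing Equilibrium via Reservation Benefits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In peer-to-peer mobile crowdsensing, a user can sense a piece of data, buy it from another user, or stay out of the market. Jiang, Gao, Duan, and Huang showed that the resulting non-atomic game has a unique equilibrium when there is one data quality and the user types are uniformly distributed. However, their proof separates two geometric cases and studies an explicit polynomial in each. In this note, we prove their theorem without these cases, and without evaluating any integral or derivative. We describe each user by a \emph{reservation benefit}, the sharing income above which she senses. One inequality then shows that the market's budget gap increases strictly with the nonnegative income promised to sensors. The proof covers every positive type density on the unit square, and every pricing scheme of the model except the one that leaves all buyers with exactly zero payoff, where uniqueness can fail. We also determine when the equilibrium income is zero, a boundary case in which the original statement needs a small correction.
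\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\subsection{Background and Motivations}

\IEEEPARstart{M}{obile} crowdsensing collects data through the devices that people carry. To relieve the central server, Jiang, Gao, Duan, and Huang \cite{JGDH} proposed a market in which users trade the data directly. Each user acts as a \emph{sensor}, who collects and sells the data, as a \emph{requester}, who buys it, or as an \emph{alien}, who does neither. The requesters' payments are spread evenly over the sensors, so each sensor earns an \emph{average sharing benefit} $\Phi$.

The main theorem of that paper \cite[Theorem~1]{JGDH} concerns the \emph{quality-unaware} game, in which the data has a single quality. It states that the equilibrium exists, is unique, and solves a scalar equation $\Lambda(\Phi)=0$. It also states that the sign of $\Lambda$ at a critical value $\Phi_0$ tells on which side of $\Phi_0$ the equilibrium lies.

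The proof in \cite[Appendices A--D]{JGDH} is computational. Three lines divide the square of user types, and the shapes of the pieces change at $\Phi_0$. Four integrals are evaluated in closed form, which gives a cubic expression for $\Lambda$ above $\Phi_0$ and a quadratic one below. Two lemmas examine the derivatives, two propositions count the roots, and the two regimes are then joined. These calculations use uniform types and set the data weight to one. A later study of edge caching \cite{MECS} adopts the same three-role framework, again with uniform types and three boundary lines. For other distributions, both papers point mainly to numerical methods.

Uniqueness has also been studied for general games with congestion. Milchtaich \cite{Milchtaich} proved generic uniqueness in large crowding games, and Bhattacharya and Makiranta \cite{BM} gave a distribution-free revealed-preference argument for discrete choice. In those models, payoffs depend on the population only through the \emph{numbers} of users who take each action. Under revenue sharing, a sensor's payoff also depends on \emph{which} users request, so those results do not apply directly. They do suggest comparing the users' choices instead of computing areas, and this is the route we take.

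\subsection{Solutions and Contributions}

Suppose that every sensor is promised a benefit $\Phi\ge0$. Then $\Lambda(\Phi)$ is the budget gap: the total promised to sensors minus the total paid by requesters. Only the sensor's payoff involves $\Phi$, so raising $\Phi$ can move users \emph{into} sensing and cannot cause any other change. Hence the promises grow, while the payments cannot grow. The gap is therefore strictly increasing. It is also continuous, at most zero at $\Phi=0$, and positive at $\Phi=1$, so it vanishes exactly once.

This argument yields the following results for the quality-unaware game with non-atomic users. Throughout, we exclude the single pricing scheme under which requesting pays exactly zero to every user.
\begin{itemize}
\item \emph{Short Proof:} We obtain the existence, uniqueness, and location of the equilibrium from one inequality and the intermediate value theorem. The critical value $\Phi_0$ plays no special role.
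\item \emph{General Type Distributions:} The proof holds unchanged for every positive density on the unit square. In particular, values and costs may be correlated.
\item \emph{Boundary Cases:} We characterize the parameters for which the equilibrium benefit is zero, and correct the statement in \cite{JGDH} for them.
\end{itemize}

The model, the function $\Lambda$, and the reduction to its roots are due to \cite{JGDH}. Describing participation by a threshold is the classical idea of a reservation wage (see, e.g., \cite{Heckman}), and monotone comparison of choices is standard in congestion models \cite{Milchtaich,BM}. Our contribution is to show that these ideas replace the whole computation. No result of the cited papers is used in the proofs.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:eq} analyzes the equilibrium, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

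\section{System Model}\label{sec:model}

This section restates the quality-unaware model of \cite[Sections 2 and 3]{JGDH}, with a more general type distribution.

\subsection{User Model}

The users form a continuum, whose mass we normalize to one. Each user has a type $(v,c)\in[0,1]^2$. The data is worth $wv$ to her, where $w>0$ is the weight of the data, and sensing it costs her $c$. Obtaining the data from a peer incurs a transmission cost $s\ge0$. We write $\PP$ and $\EE$ for probability and expectation over the types.

\subsection{Pricing Scheme}

A pricing scheme consists of a revenue sharing factor $\eta\in[0,1]$ and a price $p\ge0$. It splits a requester's net value $wv-s$ into the part $r$ that she keeps and the payment $\beta$ that goes to a sensor:
\begin{equation}\label{eq:split}
r=\eta(wv-s)-p,\quad \beta=(1-\eta)(wv-s)+p.
\end{equation}

\subsection{Game Formulation}

The crowdsensing role selection (CSRS) game has the following components.
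\begin{itemize}
\item \emph{Players}: the users, described by their types;
\item \emph{Strategies}: sensor ($\rS$), requester ($\rR$), or alien ($\rA$);
\item \emph{Payoffs}: given the average sharing benefit $\Phi$,
\[
\pi_{vc}(\rS)=wv-c+\Phi,\quad \pi_{vc}(\rR)=r,\quad \pi_{vc}(\rA)=0.
\]
\end{itemize}

\begin{assumption}\label{as}
The types have a density that is positive almost everywhere on $[0,1]^2$, and $(\eta,p)\ne(0,0)$.
\end{assumption}

The analysis in \cite{JGDH} uses the uniform density and divides by $\eta$, so it falls under Assumption~\ref{as}. We adopt this assumption from now on, unless stated otherwise.

\section{Game Equilibrium Analysis}\label{sec:eq}

We begin with the average sharing benefit and the best responses. The main theorem comes next, followed by the boundary cases.

\subsection{Derivation of Average Sharing Benefit}

A strategy profile is a measurable map $x$ from types to roles. Its mass of sensors, its total payment, and its average sharing benefit are
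\[
N_x=\PP(x=\rS),\quad B_x=\EE[\beta\,\ind\{x=\rR\}],\quad \Phi=\frac{B_x}{N_x}.
\]
If $N_x=B_x=0$, there is nothing to share and we set $\Phi=0$. If $N_x=0\ne B_x$, the profile has no finite benefit.

\begin{definition}[Game Equilibrium]
A profile is an equilibrium if it has a finite average sharing benefit $\Phi$ and assigns to every type a role of maximal payoff given $\Phi$.
\end{definition}

As in \cite{JGDH}, we disregard null sets of types. Thus two profiles that agree almost everywhere count as the same.

\subsection{Users' Best Responses}\label{sec:br}

A user who does not sense can earn $\max\{r,0\}$, whatever $\Phi$ is. Define her \emph{reservation benefit} $\tau$, and the amount $b$ that she pays when she does not sense, by
\begin{equation}\label{eq:tau}
\tau=c-wv+\max\{r,0\},\qquad b=\beta\,\ind\{r>0\}.
\end{equation}
For any real $\Phi$, the following profile gives every type a best response:
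\[
x_\Phi=
\begin{cases}
\rS, & \text{if } \tau<\Phi,\\
\rR, & \text{if } \tau\ge\Phi \text{ and } r>0,\\
\rA, & \text{otherwise.}
\end{cases}
\]
We need two observations.

\emph{(i) Ties are null.} Since $\tau-c$ depends only on $v$, the set $\{\tau=\Phi\}$ contains at most one $c$ for each $v$. Since $r$ is affine in $v$ and not identically zero, it vanishes for at most one $v$. Hence $\{\tau=\Phi\}$ and $\{r=0\}$ are null sets. Outside them, the best response is unique.

\emph{(ii) Every type has $b\ge0$ and $\tau\le c$.} This is clear if $r\le0$. If $r>0$, then \eqref{eq:split} gives $wv>s$, so $b=\beta\ge0$ and $\tau=c-s-\beta\le c$.

Under $x_\Phi$, the mass of sensors and the total payment are
\begin{equation}\label{eq:NB}
N(\Phi)=\PP(\tau<\Phi),\qquad B(\Phi)=\EE[b\,\ind\{\tau\ge\Phi\}].
\end{equation}
Thus $N$ is nondecreasing. By (ii), $B$ is nonnegative and nonincreasing, and
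\begin{equation}\label{eq:pos}
N(\Phi)\ge\PP(c<\Phi)>0\quad\text{for all }\Phi>0.
\end{equation}

\subsection{Existence and Uniqueness}

Define the budget gap
\begin{equation}\label{eq:Lambda}
\Lambda(\Phi)=\Phi N(\Phi)-B(\Phi),\qquad \Phi\in\mathbb{R}.
\end{equation}
This is the function defined by integrals in \cite[Section~3.3]{JGDH}, divided by the population size. The next statement is the counterpart of \cite[Proposition~1]{JGDH}.

\begin{proposition}\label{prop:root}
Under Assumption~\ref{as}, the equilibria are exactly the profiles $x_\Phi$ with $\Phi\ge0$ and $\Lambda(\Phi)=0$. The average sharing benefit of such a profile is $\Phi$.
\end{proposition}

Appendix~\ref{app:root} gives the proof. It remains to count the nonnegative roots of $\Lambda$.

\begin{theorem}[Existence and Uniqueness]\label{thm}
Under Assumption~\ref{as}, the quality-unaware CSRS game has exactly one equilibrium. Its average sharing benefit $\Phi^\ast$ is the only nonnegative root of $\Lambda$, and $\Phi^\ast<1$. Moreover, for every real $\Phi_0$, and in particular for the critical value $\Phi_0=1-\eta s-p-w(1-\eta)$ of \cite{JGDH}:
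\begin{itemize}
\item $\Lambda(\Phi_0)<0$ implies $\Phi^\ast\in(\Phi_0,+\infty)$;
\item $\Lambda(\Phi_0)>0$ implies $\Phi^\ast\in[0,\Phi_0)$;
\item $\Lambda(\Phi_0)=0$ implies $\Phi^\ast=\max\{\Phi_0,0\}$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:thm}, shows that $\Lambda$ is continuous and strictly increasing on $[0,\infty)$. So the decreasing branch that \cite[Lemma~2]{JGDH} allows for never occurs, and bisection on $[0,1]$ finds $\Phi^\ast$.

When $\Phi^\ast>0$, the last two conclusions read $\Phi^\ast\in(0,\Phi_0)$ and $\Phi^\ast=\Phi_0$, exactly as in \cite[Theorem~1]{JGDH}. The condition $\Phi^\ast>0$ is equivalent to $\Lambda(0)<0$, which the argument in \cite[Section~3.3.2]{JGDH} takes to hold.

\subsection{Boundary Cases}

This subsection is not needed for Theorem~\ref{thm}. It explains why the theorem treats zero as it does, and why one pricing scheme is excluded.

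\subsubsection{Case 1: Zero Average Sharing Benefit}

The following criterion is proved in Appendix~\ref{app:zero}.

\begin{proposition}\label{prop:zero}
Under Assumption~\ref{as}, we have $\Phi^\ast>0$ if and only if
\begin{equation}\label{eq:trade}
\eta s+p<\eta\min\{1,w\}\quad\text{and}\quad(\eta,p)\ne(1,0).
\end{equation}
\end{proposition}

In words, some users must be willing to buy, and the data must not be free. If \eqref{eq:trade} fails, the wording of \cite[Theorem~1]{JGDH} can fail in two ways.

First, take $w=\eta=1$, $p=0$, and $s=1/2$. Then $\Phi^\ast=0$ and $\Phi_0=1/2$, so $\Lambda(\Phi_0)>0$ although $\Phi^\ast\notin(0,\Phi_0)$.

Second, take $w=\eta=1$, $p=2$, and $s=0$. Then $b=0$ and $\tau\ge-1=\Phi_0$ for all types, so $\Lambda(\Phi_0)=0$ although $\Phi^\ast=0\ne\Phi_0$.

Hence both the closed endpoint and the maximum in Theorem~\ref{thm} are necessary.

\subsubsection{Case 2: Indifferent Requesters}

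If $\eta=p=0$, then $r=0$ for all types, and every user is indifferent between requesting and staying out. Uniqueness can then fail. Take $w=1$, $s=0$, and uniform types, so that $\tau=c-v$ and $\beta=v$.

The profile in which the types with $\tau<0$ sense and all others stay out is an equilibrium with $\Phi=0$. Now let all non-sensors request instead, which replaces $b$ by $v$ in \eqref{eq:NB}. The resulting gap is continuous, equals $-\EE[v\,\ind\{c\ge v\}]<0$ at $\Phi=0$, and equals $1$ at $\Phi=1$. It therefore has a positive root, which gives a second equilibrium.

\section{Conclusion}\label{sec:con}

We have given a short proof of the equilibrium theorem of Jiang \emph{et al.} for the quality-unaware CSRS game, valid for all positive type densities and all $(\eta,p)\ne(0,0)$. The proof rests on two facts: a larger sharing benefit only adds sensors, and a willing requester never pays a negative amount.

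We have not treated the convergence of the iterative algorithms in \cite{JGDH}, or the quality-aware game. With several qualities, a larger benefit for one quality can draw both sensors and requesters away from another. These effects move the latter's budget gap in opposite directions, so uniqueness there would need a further argument.

\appendices

\section{Proof of Proposition~\ref{prop:root}}\label{app:root}

\begin{IEEEproof}
Let $x$ be an equilibrium with benefit $\Phi$. By (i), $x=x_\Phi$ almost everywhere, so $N_x=N(\Phi)$ and $B_x=B(\Phi)\ge0$. The definition of the benefit now gives $\Phi\ge0$ and $\Lambda(\Phi)=0$.

Conversely, let $\Phi\ge0$ and $\Lambda(\Phi)=0$. If $N(\Phi)>0$, then $\Phi=B(\Phi)/N(\Phi)$. If $N(\Phi)=0$, then $B(\Phi)=0$, and $\Phi=0$ by \eqref{eq:pos}. Either way, $x_\Phi$ has benefit $\Phi$. Since it consists of best responses to $\Phi$, it is an equilibrium.
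\end{IEEEproof}

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{IEEEproof}
For $0\le\Phi<\Phi'$, the monotonicity of $N$ and $B$, together with \eqref{eq:pos}, gives
\[
\Lambda(\Phi')-\Lambda(\Phi)\ \ge\ (\Phi'-\Phi)\,N(\Phi')\ >\ 0 .
\]
So $\Lambda$ is strictly increasing on $[0,\infty)$. It is continuous, by bounded convergence in \eqref{eq:NB}, because $b$ is bounded and each set $\{\tau=\Phi\}$ is null. We have $\Lambda(0)=-B(0)\le0$. We also have $\Lambda(1)=1$, because $\tau\le c<1$ almost everywhere. Hence $\Lambda$ has exactly one nonnegative root $\Phi^\ast$, and $\Phi^\ast<1$. By Proposition~\ref{prop:root}, $x_{\Phi^\ast}$ is the only equilibrium.

If $\Phi_0\ge0$, then $\Lambda(\Phi_0)$ has the sign of $\Phi_0-\Phi^\ast$, which gives all three implications. If $\Phi_0<0$, then $\Phi^\ast>\Phi_0$ and
\[
\Lambda(\Phi_0)\le-B(\Phi_0)\le-B(0)=\Lambda(0)\le0 .
\]
So $\Lambda(\Phi_0)>0$ is impossible, and $\Lambda(\Phi_0)=0$ forces $\Lambda(0)=0$, that is, $\Phi^\ast=0$.
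\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

\begin{IEEEproof}
By Theorem~\ref{thm}, $\Phi^\ast>0$ if and only if $B(0)>0$. By (i) and (ii), this holds if and only if
\[
U=\{(v,c):\ r>0,\ \beta>0,\ \tau>0\}
\]
has positive probability. The set $U$ is relatively open in $[0,1]^2$, so it has positive probability if and only if it is nonempty.

If $\eta=0$, then $r<0$ for all types. If $(\eta,p)=(1,0)$, then $\beta=0$ for all types. In both cases $U$ is empty and \eqref{eq:trade} fails.

Otherwise, put $\theta=s+p/\eta$, so that \eqref{eq:trade} reads $\theta<\min\{1,w\}$. The condition $r>0$ means $wv>\theta$. When it holds, we have $\beta>0$ and
\[
\tau=c-\theta-(1-\eta)(wv-\theta).
\]
Any type in $U$ therefore has $wv>\theta$ and $c>\theta$, which implies $\theta<\min\{1,w\}$. Conversely, if $\theta<\min\{1,w\}$, then $U$ contains $(v,1)$ for $v$ slightly larger than $\theta/w$.
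\end{IEEEproof}

\end{document}
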